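\documentclass[12pt]{article}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Sharp Tolerance of the Alternating Proximal Mapping Method
to Oscillating Step Sizes}
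\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang proved that the alternating proximal mapping method converges linearly on
strongly convex-strongly concave saddle-point problems even if its step sizes move
arbitrarily in two short intervals. We ask how long these intervals can be.

Let $\tau,\sigma$ be the central step sizes, $\mu,\nu$ the moduli of strong convexity,
and $\alpha,\beta$ the extrapolation parameters, with $\alpha+\beta>1/2$. Ouyang's
conditions keep the sum of the two relative half-widths below $\tau\mu+\sigma\nu$.
We prove that, as $\tau\mu+\sigma\nu\to0$, the threshold between linear convergence and
exponential divergence is asymptotic to
$\pi\sqrt{(\alpha+\beta)(\tau\mu+\sigma\nu)}$. We also determine, to leading order, the
worst-case rate and the best ratio $\tau/\sigma$ for given widths. The results hold
for nonsmooth problems in Hilbert spaces and include the Chambolle--Pock method.
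The main step improves the Cauchy--Schwarz inequality by the factor $2/\pi$ along
trajectories of the method.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C25, 47J25; Secondary 65K10, 93D09.

\noindent{\bfseries Keywords:}
Saddle-Point Problems, Proximity Mapping, Variable Step Sizes, Parametric Resonance,
Linear Convergence
}

\section{Introduction}

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces, with norms $\abs{\cdot}$.
We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal H_1}\ \max_{y\in\mathcal H_2}\ f(x,y):=\innp{Kx,y}+g(x)-h(y).
\end{equation}

\begin{assumption}\label{as:problem}
The numbers $L,\mu,\nu$ are positive. The operator $K:\mathcal H_1\to\mathcal H_2$ is
linear with $\norm K\le L$. The functions $g$ and $h$ are proper, lower semicontinuous,
and strongly convex with moduli $\mu$ and $\nu$.
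\end{assumption}

There is then a unique saddle-point $(x^*,y^*)$, characterized by
$-K^*y^*\in\partial g(x^*)$ and $Kx^*\in\partial h(y^*)$. The \emph{alternating proximal
mapping method} \cite{OuyangA,OuyangB} with constant extrapolation parameters starts from
$(x^0,y^0)$, sets $x^{-1}=x^0$, and computes
\begin{equation}\label{eq:method}
\begin{aligned}
y^{k+1}&=\Prox_{\sigma_kh}\bigl(y^k+\sigma_kK(x^k+\alpha(x^k-x^{k-1}))\bigr),\\
x^{k+1}&=\Prox_{\tau_kg}\bigl(x^k-\tau_kK^*(y^{k+1}+\beta(y^{k+1}-y^k))\bigr).
\end{aligned}
\end{equation}
The case $\beta=0$ is the method of Chambolle and Pock \cite{CP}.

\begin{assumption}\label{as:param}
There are $\tau,\sigma>0$ and $\delta_1,\delta_2\in[0,1)$ such that
\begin{equation}\label{eq:window}
(\forall k\in\mathbf N)\qquad
\abs{\tau/\tau_k-1}\le\delta_1\quad\text{and}\quad\abs{\sigma/\sigma_k-1}\le\delta_2 .
\end{equation}
Moreover $\alpha,\beta\ge0$, and $\theta:=\alpha+\beta$ and $\gamma:=\tau\sigma L^2$ satisfy
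\begin{equation}\label{eq:region}
\theta>\tfrac12\quad\text{and}\quad\gamma(1+2\alpha)(1+2\beta)<4 .
\end{equation}
\end{assumption}

An interval $[\tau_-,\tau_+]$ corresponds in \eqref{eq:window} to the harmonic mean
$\tau$ of its endpoints and to $\delta_1=(\tau_+-\tau_-)/(\tau_++\tau_-)$. Inside their
intervals the step sizes are unrestricted, so they may come from any adaptive rule. Put
\begin{gather*}
\eps_1:=\tau\mu,\quad \eps_2:=\sigma\nu,\quad \eps_0:=\min\{\eps_1,\eps_2\},\quad
\eps:=\eps_1+\eps_2,\quad \delta:=\delta_1+\delta_2,\\
\lambda:=\sqrt{\eps+\delta^2},\qquad r:=\frac{\delta^2}{2\pi^2\theta}-\frac\eps2,\qquad
R_k:=\Bigl(\frac{\abs{x^k-x^*}^2}{\tau}+\frac{\abs{y^k-y^*}^2}{\sigma}\Bigr)^{1/2}.
\end{gather*}
The \emph{worst-case exponent} $\Lambda$ is the supremum of $\limsup_k\frac1k\ln R_k$
over all spaces and problems as in Assumption~\ref{as:problem}, all starting points,
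and all step sizes satisfying \eqref{eq:window}.

The hypotheses of \cite[Theorems~3.1 and~3.2]{OuyangB} involve the step sizes only
through their infima and suprema. They imply $1/\inf\tau_k-1/\sup\tau_k<2\mu$ and the
analogous bound for $\sigma_k$, that is, $\delta_1<\eps_1$ and $\delta_2<\eps_2$.
Our goal is to find how much oscillation the method really tolerates. We work in the
ill-conditioned regime, where $\eps$ is small. The main results are as follows.
\begin{enumerate}
\item For small $\lambda$, Theorem~\ref{th:main} gives
\[
\Lambda=\max\Bigl\{-\eps_0\bigl(1+O(\lambda^{1/6})\bigr),\
\frac{\delta^2}{2\pi^2\theta}-\frac\eps2+O(\lambda^{2+1/6})\Bigr\},
\]
uniformly in the ratios $\eps_1/\eps_2$ and $\delta_1/\delta_2$. The critical width is
therefore
\[
\delta_1+\delta_2\sim\pi\sqrt{(\alpha+\beta)(\tau\mu+\sigma\nu)}
\]
(Corollary~\ref{co:threshold}). Only sums appear. Thus strong convexity in either
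variable protects against oscillation of both step sizes.
\item Corollary~\ref{co:ratio} finds the best rate obtainable by choosing $\tau/\sigma$.
With $\kappa:=L/\sqrt{\mu\nu}$, the corresponding number of iterations per digit of
accuracy is of order $\kappa+\delta^2\kappa^2$. The usual choice $\tau\mu=\sigma\nu$ can
already diverge for $\delta$ of order $\kappa^{-1/2}$.
\item The function values $f(x^k,y^k)$ have the same threshold. Below it they converge
at the squared rate, with or without averaging (Theorem~\ref{th:values} and
Corollary~\ref{co:values}).
\end{enumerate}
The leading terms are sharp. We have not optimized the error terms.

\subsection{Related work}

The closest earlier results are the two theorems of Ouyang quoted above. They also let
the extrapolation parameters vary, which we do not. In \cite[Section~5]{CP}, problems
with two strongly convex terms are treated with constant step sizes. For merely convex
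problems, the adaptive methods of Goldstein et al.\ \cite{Goldstein} and Chambolle et
al.\ \cite{CDEST} require summable relative decreases of the step sizes. The linesearch
of Malitsky and Pock \cite{MP} allows persistent changes, but it keeps $\tau_k/\sigma_k$
constant or monotone and ties the extrapolation to consecutive step sizes.
For $\beta=0$, the region \eqref{eq:region} is the one in which Banert, Upadhyaya and
Giselsson \cite{BUG} prove convergence with constant step sizes, and they show that the
bound on $\gamma$ is tight. Our Lemma~\ref{le:multiplier} extends the weights in their
Lyapunov inequality to two extrapolations.

The divergence we exhibit is parametric resonance, a classical phenomenon. That varying
step sizes can cause it in numerical integrators was observed by Skeel \cite{Skeel} and
studied by Pich\'e \cite{Piche}. Baelde \cite{Baelde} computes a resonance threshold for
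a primal-dual learning recursion in which the constraint, rather than the step size, is
modulated. Our main contribution is the converse statement: to leading order, no
nonsmooth problem in any dimension, under any step-size sequence, is worse than a scalar
quadratic one. The proof borrows two tools from control theory. One is the use of
multipliers of Zames--Falb type \cite{ZF}, with exponential weights as in \cite{LRP}.
The other is the homotopy argument of Megretski and Rantzer \cite{MR}. We prove what we
need of both.

\subsection{Notation}

The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on
$(\alpha,\beta,\gamma)$. So does the meaning of ``small'', and $\lambda$ is assumed small
unless we say otherwise.

Capital letters $X,Y,U,V$ denote sequences indexed by $\mathbf Z$ with values in a
Hilbert space. For sequences, $\norm\cdot$ and $\innp{\cdot,\cdot}$ are those of
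$\ell^2$, and $\norm\cdot_1$ is the $\ell^1$ norm. Operators between $\mathcal H_1$ and
$\mathcal H_2$ act termwise. We write $(SX)_k:=X_{k-1}$ and $D:=\Id-S$, so that
$D^*=\Id-S^{-1}$. Under the Fourier transform
$\hat X(\omega)=\sum_kX_ke^{-ik\omega}$, the shift $S$ has symbol $e^{-i\omega}$.
Finally,
\[
\Gamma^X_d(k):=\innp{X_{k+d},X_{k-d}},\qquad
W^X_N:=\frac1{2N+1}\sum_{\abs d\le N}\Gamma^X_d,\qquad
\TV(X):=\norm{D\Gamma^X_0}_1 .
\]
Thus $\TV(X)$ is the total variation of $k\mapsto\abs{X_k}^2$.

\subsection{Outline}

In Section~\ref{se:prelim} we show that the energy supplied by the step sizes is
controlled by $\TV$, and we bound $\TV$ with the best constant.
Section~\ref{se:points} treats the iterates and contains the matching example.
Section~\ref{se:values} treats function values.

\section{Preliminaries}\label{se:prelim}

We move the saddle-point to the origin and rescale. Let $A:=\sqrt{\tau\sigma}K$, so that
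$\norm A^2\le\gamma$, and let
\begin{align*}
G(x)&:=g(x^*+\sqrt\tau x)-g(x^*)+\sqrt\tau\innp{K^*y^*,x},\\
H(y)&:=h(y^*+\sqrt\sigma y)-h(y^*)-\sqrt\sigma\innp{Kx^*,y}.
\end{align*}

\begin{lemma}\label{le:basic}
\begin{enumerate}
\item $f(x^*+\sqrt\tau x,y^*+\sqrt\sigma y)-f(x^*,y^*)=\innp{Ax,y}+G(x)-H(y)$ whenever
$G(x)$ and $H(y)$ are finite.
\item If $u\in\partial G(x)$, then $0\le G(x)\le\innp{u,x}$ and
$\innp{u,x}\ge\eps_1\abs x^2$. The same holds for $H$ with $\eps_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Expand the bilinear term.
(ii): The function $G$ is $\eps_1$-strongly convex, $G(0)=0$, and $0\in\partial G(0)$.
Use the subgradient inequalities at $0$ and $x$, and strong monotonicity of $\partial G$.
\end{proof}

Define the multipliers
\[
Z_1:=\Id+\alpha\Bigl(\bigl(1-\tfrac1{2\theta}\bigr)D+\tfrac1{2\theta}D^*\Bigr),\qquad
Z_2:=\Id+\beta\Bigl(\bigl(1-\tfrac1{2\theta}\bigr)D+\tfrac1{2\theta}D^*\Bigr).
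\]

\begin{lemma}\label{le:multiplier}
There is $c_0=c_0(\alpha,\beta,\gamma)>0$ such that, for all $X,Y\in\ell^2$,
\[
\innp{DX+A^*(\Id+\beta D)Y,Z_1X}+\innp{DY-AS(\Id+\alpha D)X,Z_2Y}
\ge c_0\norm{D(X,Y)}^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathsf s=\sin(\omega/2)$, $\mathsf c=\cos(\omega/2)$, and
$\Pi=(1+2\alpha)(1+2\beta)$. We use the same letters for operators and their symbols.
Thus $D=2\mathsf s(\mathsf s+i\mathsf c)$ and
$Z_1=1+2\alpha\mathsf s(\mathsf s+i(1-1/\theta)\mathsf c)$, and $Z_2$ is the same with
$\beta$ in place of $\alpha$. Then $\operatorname{Re}(\overline{Z_j}D)=2\mathsf s^2n_j$,
where
\[
n_1=1+2\alpha(1-\mathsf c^2/\theta),\qquad n_2=1+2\beta(1-\mathsf c^2/\theta),\qquad
n_j\ge\min\{1,2\theta-1\}.
\]
By Parseval's identity, the left side is the mean over $\omega\in[-\pi,\pi]$ of
\begin{equation}\label{eq:symbol}
2\mathsf s^2\bigl(n_1\abs{\hat X}^2+n_2\abs{\hat Y}^2\bigr)
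+\operatorname{Re}\bigl(\Xi\innp{\hat Y,A\hat X}\bigr),\qquad
\Xi:=\overline{Z_1}(1+\beta D)-e^{i\omega}Z_2(1+\alpha\overline D).
\end{equation}
Multiplying out gives
\[
e^{-i\omega/2}\,\Xi=2\mathsf s^2\Bigl[(\beta-\alpha)(2-1/\theta)\,\mathsf c
-i\,\mathsf s\bigl(\Pi-8\alpha\beta\mathsf c^2/\theta\bigr)\Bigr].
\]
The product $n_1n_2$ is a quadratic polynomial in $\mathsf c^2$ with leading coefficient
$4\alpha\beta/\theta^2$. It equals $\Pi$ at $\mathsf c^2=0$ and is at least $2\theta-1$
at $\mathsf c^2=1$. Hence
\[
n_1n_2\ge\mathsf c^2(2\theta-1)+\mathsf s^2\bigl(\Pi-4\alpha\beta\mathsf c^2/\theta^2\bigr).
\]
We have $(\beta-\alpha)^2(2-1/\theta)^2\le(2\theta-1)^2\le\Pi(2\theta-1)$. Since
$8\alpha\beta\le2\theta^2$ and $2\theta>1$, we also have
$0\le\Pi-8\alpha\beta\mathsf c^2/\theta\le\Pi-4\alpha\beta\mathsf c^2/\theta^2\le\Pi$.
Therefore $\abs\Xi^2\le4\mathsf s^4\Pi n_1n_2$, and \eqref{eq:symbol} is at least
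\[
2\mathsf s^2\bigl(1-\tfrac12\sqrt{\gamma\Pi}\bigr)
\bigl(n_1\abs{\hat X}^2+n_2\abs{\hat Y}^2\bigr).
\]
The claim follows from $\gamma\Pi<4$ and $\abs D^2=4\mathsf s^2$.
\end{proof}

\subsection{Alternating Proximal Mapping Method with Inputs}

Fix a trial exponent $s$ with $\abs s\le\lambda^2$, and real sequences with
$\abs{p_k}\le\delta_1$ and $\abs{q_k}\le\delta_2$. Put $\nabla:=\Id-e^{-s}S$,
$\bar X:=X+\alpha\nabla X$, and $\bar Y:=Y+\beta\nabla Y$. We study the system
\begin{equation}\label{eq:system}
\begin{aligned}
(1+p_k)(\nabla X)_k+U_k+A^*\bar Y_k&=a_k,
&\qquad e^{sk}U_k&\in\partial G(e^{sk}X_k),\\
(1+q_k)(\nabla Y)_k+V_k-e^{-s}A\bar X_{k-1}&=b_k,
&\qquad e^{sk}V_k&\in\partial H(e^{sk}Y_k),
\end{aligned}
\end{equation}
in which $X,Y,U,V,a,b$ vanish for $k\le0$. Given the input $(a,b)$, successive proximal
steps determine $Y_1,X_1,Y_2,\dots$ uniquely. The solution up to time $n$ depends only
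on the input up to time $n$.

The method \eqref{eq:method} is a special case. For $k\ge1$ take
$1+p_k=\tau/\tau_{k-1}$, $1+q_k=\sigma/\sigma_{k-1}$, and
\begin{equation}\label{eq:embed}
X_k=e^{-sk}(x^k-x^*)/\sqrt\tau,\qquad Y_k=e^{-sk}(y^k-y^*)/\sqrt\sigma .
\end{equation}
The optimality conditions of the proximal steps give \eqref{eq:system}, once the terms
containing $x^0-x^*$ and $y^0-y^*$ are moved to the right side. The resulting input is
supported on $\{1,2\}$ and satisfies
\begin{equation}\label{eq:initial}
\norm{(a,b)}\le CR_0 .
\end{equation}

\subsection{Properties of Iteration Points}

If $a,b,X,Y\in\ell^2$, then $U,V\in\ell^2$ by \eqref{eq:system}. In this case we put
\[
P:=\innp{U,X},\qquad Q:=\innp{V,Y},\qquad
\Theta:=\norm{D(X,Y)}^2+P+Q+\abs s\norm{(X,Y)}^2 .
\]
Lemma~\ref{le:basic} gives $P\ge\eps_1\norm X^2$ and $Q\ge\eps_2\norm Y^2$. All errors
will be measured against $\Theta$. The following assumption is in force for the rest of
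Section~\ref{se:prelim}.

\begin{assumption}\label{as:work}
The sequences in \eqref{eq:system} satisfy $a,b,X,Y\in\ell^2$ and
$\norm{(a,b)}^2\le\lambda^2\eps_0\Theta$. Moreover,
$\delta^2\le\pi^2\theta(\eps+2\abs s)$.
\end{assumption}

Then $\lambda^2\le C(\eps+\abs s)$, and we have the elementary bounds
\begin{equation}\label{eq:elem}
\begin{gathered}
\norm{(a,b)}\le\lambda\Theta^{1/2},\qquad
\norm{(a,b)}\norm{(X,Y)}\le\lambda\Theta,\qquad
\lambda\min\{\norm X,\norm Y\}\le C\Theta^{1/2},\\
\norm{(\nabla-D)(X,Y)}\le C\abs s\norm{(X,Y)}\le C\lambda\Theta^{1/2}.
\end{gathered}
\end{equation}
For $n\in\mathbf Z$ let
\[
F'_n:=e^{\abs{sn}}P-\innp{U,S^nX},\qquad F''_n:=e^{\abs{sn}}Q-\innp{V,S^nY},\qquad
F_n:=F'_n+F''_n .
\]

\begin{lemma}\label{le:convex}
We have $F'_n\ge0$ and $\sum_k\abs{\innp{U_k,X_{k-n}}}\le e^{\abs{sn}}P+F'_n$.
The same holds for $F''_n$, $V$, $Y$, $Q$.
\end{lemma}

\begin{proof}
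Let $x_k=e^{sk}X_k$ and $u_k=e^{sk}U_k$. Convexity gives
$\innp{u_k,x_j}\le G(x_j)+(\innp{u_k,x_k}-G(x_k))$, and both terms on the right are
nonnegative by Lemma~\ref{le:basic}. For $j=k-n$ it follows that
\[
\innp{U_k,X_j}\le e^{\abs{sn}}
\Bigl(e^{-2sj}G(x_j)+e^{-2sk}\bigl(\innp{u_k,x_k}-G(x_k)\bigr)\Bigr).
\]
The right side is nonnegative, and its sum over $k$ is $e^{\abs{sn}}P$. This bounds the
sum of the positive parts of $\innp{U_k,X_{k-n}}$, and both claims follow.
\end{proof}

The next lemma makes the one-sided bound from convexity two-sided, over long lags.

\begin{lemma}\label{le:rigid}
\begin{enumerate}
\item $\norm{D^2(X,Y)}^2+\sum_{\abs n\le2}F_n\le C\lambda^2\Theta$.
\item If $\lambda^{-1}\le\ell\le\lambda^{-3/2}$, then
$\sum_{\abs n\le\ell}F_n\le C\ell^2\lambda\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\ell_0\ge2$ with $\theta(e^{1/\ell_0}-1)\le\frac12$, and let
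$\ell_0\le\ell\le\lambda^{-3/2}$. The numbers
$\varphi_n:=\tanh(\frac1{2\ell})e^{-\abs n/\ell}$ sum to $1$. The operator
$\Phi:=\Id-\sum_n\varphi_nS^n$ has symbol
\[
\Phi(\omega)=\frac{\sin^2(\omega/2)}{\sin^2(\omega/2)+\sinh^2(\frac1{2\ell})},
\qquad\text{so}\qquad
\tfrac16\abs{D(\omega)}^2\le\Phi(\omega)\le\min\{1,\ell^2\abs{D(\omega)}^2\}.
\]
By \eqref{eq:system} and \eqref{eq:elem}, the sequences $DX+U+A^*(\Id+\beta D)Y$ and
$DY+V-AS(\Id+\alpha D)X$ have norm at most $C\lambda\Theta^{1/2}$. Pair them with
$Z_1\Phi X$ and $Z_2\Phi Y$, and apply Lemma~\ref{le:multiplier} to $\Phi^{1/2}(X,Y)$.
With $\Delta:=\norm{\Phi^{1/2}D(X,Y)}$ we have $\norm{\Phi(X,Y)}\le\ell\Delta$, and so
\[
c_0\Delta^2+\innp{U,Z_1\Phi X}+\innp{V,Z_2\Phi Y}\le C\ell\lambda\Theta^{1/2}\Delta .
\]
Let $\psi:=Z_1\varphi$. Then $\sum_n\psi_n=1$, and
$\abs{\psi_n-\varphi_n}\le\varphi_n/2$ by the choice of $\ell_0$. Moreover,
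\[
Z_1\Phi=\sum_n\psi_n(\Id-S^n)+\alpha\bigl(1-\tfrac1{2\theta}\bigr)(\Id-S)
+\tfrac\alpha{2\theta}(\Id-S^{-1}),
\]
with nonnegative coefficients. Now $\innp{U,(\Id-S^n)X}=F'_n-(e^{\abs{sn}}-1)P$, and
$\ell\abs s\le\frac12$ gives $\sum_n\varphi_n(e^{\abs{sn}}-1)\le C\ell\abs s$. Hence
$\innp{U,Z_1\Phi X}\ge\frac12\sum_n\varphi_nF'_n-C\ell\lambda^2\Theta$. Treating $V$ in
the same way, we obtain
\[
c_0\Delta^2+\tfrac12\sum_n\varphi_nF_n\le C\ell\lambda\Theta^{1/2}\Delta+C\ell\lambda^2\Theta .
\]
(i): Take $\ell=\ell_0$, absorb $\Delta$ by Young's inequality, and use
$\norm{D^2(X,Y)}^2\le6\Delta^2$.

\noindent(ii): Use $\Delta\le\Theta^{1/2}$ and $\varphi_n\ge1/(C\ell)$ for $\abs n\le\ell$.
\end{proof}

We now eliminate $A$. Put $J:=(1+p)\nabla X+U-a$ and $J':=(1+q)\nabla Y+V-b$. By
\eqref{eq:system}, $J_k=-A^*\bar Y_k$ and $e^sJ'_j=A\bar X_{j-1}$. Therefore
\begin{equation}\label{eq:recip}
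(\forall k,j\in\mathbf Z)\qquad\innp{J_k,\bar X_{j-1}}+e^s\innp{J'_j,\bar Y_k}=0 .
\end{equation}

\begin{lemma}\label{le:energy}
We have $\norm{DX}^2-\norm{DY}^2=O(\lambda\Theta)$ and
\[
\alpha\norm{DX}^2+\beta\norm{DY}^2+P+Q+s\norm{(X,Y)}^2
\le\tfrac12\bigl(\delta_1\TV(X)+\delta_2\TV(Y)\bigr)+C\lambda\Theta .
\]
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $O(\lambda\Theta)$. Let
\begin{align*}
I_1&:=P+s\norm X^2+\tfrac12\sum_kp_k(\abs{X_k}^2-\abs{X_{k-1}}^2),\\
I_2&:=Q+s\norm Y^2+\tfrac12\sum_kq_k(\abs{Y_k}^2-\abs{Y_{k-1}}^2).
\end{align*}
Lemma~\ref{le:rigid}(i) gives $\innp{U,\bar X}\approx P\approx\innp{U,S\bar X}$. We also
have $\nabla=D+(1-e^{-s})S$ and
$2\innp{(DX)_k,X_k}=\abs{X_k}^2-\abs{X_{k-1}}^2+\abs{(DX)_k}^2$. Together with
\eqref{eq:elem}, these facts yield
\[
\innp{J,\bar X}\approx(\alpha+\tfrac12)\norm{DX}^2+I_1 .
\]
By \eqref{eq:elem} and Lemma~\ref{le:rigid}(i), both $J-U$ and $D\bar X$ are within
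$C\lambda\Theta^{1/2}$ of $DX$. Hence $\innp{J,D\bar X}\approx\norm{DX}^2$, and
\[
\innp{J,S\bar X}\approx(\alpha-\tfrac12)\norm{DX}^2+I_1 .
\]
The same formulas hold for $J',Y,\beta,I_2$. The factor $e^s$ in \eqref{eq:recip} can be
dropped, since $\abs{sI_2}\le\abs s(\Theta+\delta\norm Y\norm{DY})\le C\lambda^2\Theta$.
Summing \eqref{eq:recip} along $j=k$ and along $j=k+1$ now gives
\[
(\alpha\mp\tfrac12)\norm{DX}^2+(\beta\pm\tfrac12)\norm{DY}^2+I_1+I_2\approx0 .
\]
The difference of these two relations is the first claim. Their mean gives the second.
\end{proof}

Away from the diagonal, \eqref{eq:recip} says that the sum of the Gram matrices of $X$
and $Y$ is nearly Toeplitz and that their difference is nearly Hankel. This has the
following consequences.

\begin{lemma}\label{le:hankel}
\begin{enumerate}
\item $\abs{\TV(X)-\TV(Y)}\le C\Theta$.
\item If $m,N$ are integers with $1\le m\le N$ and
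$\lambda^{-1}\le N\le\frac14\lambda^{-3/2}$, then
\[
\norm{(\Id-S^m)(W^X_N-\Gamma^X_0)}_1\le CN^2\lambda\Theta,
\]
and the same bound holds for $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E(k,j):=\innp{(DX)_k,X_{j-1}}+\innp{(DY)_j,Y_k}$ and $E_n:=\sum_k\abs{E(k,k+n)}$.
We first show that
\begin{equation}\label{eq:En}
E_n\le C\Theta+C\sum_{l:\,\abs{\abs l-\abs n}\le2}F_l
\qquad\text{for }\abs n\le\lambda^{-3/2}.
\end{equation}
By \eqref{eq:recip}, the quantity
\begin{equation}\label{eq:weighted}
(1+p_k)\innp{(DX)_k,X_{j-1}}+e^s(1+q_j)\innp{(DY)_j,Y_k}
\end{equation}
is a combination, with bounded coefficients, of
\[
\innp{U_k,\bar X_{j-1}},\quad\innp{a_k,\bar X_{j-1}},\quad
\innp{(\nabla X)_k,(\nabla X)_{j-1}},\quad s\innp{X_{k-1},X_{j-1}},
\]
and the four corresponding terms in $V,b,Y$. Sum their absolute values along $j=k+n$.
By Lemma~\ref{le:convex} and \eqref{eq:elem}, the result is bounded by the right side of
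\eqref{eq:En}. If $\norm X\le\norm Y$, divide \eqref{eq:weighted} by $e^s(1+q_j)$. The
quotient differs from $E(k,j)$ by at most $C\lambda\abs{(DX)_k}\abs{X_{j-1}}$, and these
differences sum to at most $C\Theta$ by \eqref{eq:elem}. If $\norm Y<\norm X$, divide by
$1+p_k$ instead. This proves \eqref{eq:En}.

Let $T_d:=\Gamma^X_d+\Gamma^Y_d$ and $B_d:=\Gamma^X_d-\Gamma^Y_d$. Direct expansion gives
\begin{align*}
(DT_d)(k)&=E(k+d,k-d)+E(k-d,k+d)+\Gamma_d^{DX}(k)-\Gamma_d^{DY}(k),\\
B_{d+1}(k)-B_d(k)&=E(k+d+1,k-d)-E(k-d,k+d+1).
\end{align*}
Consequently $\norm{DT_d}_1\le E_{2d}+E_{-2d}+\Theta$ and
$\norm{B_d-B_0}_1\le\sum_{\abs n\le2\abs d}E_n$.

(i): We have $\abs{\TV(X)-\TV(Y)}\le\norm{DT_0}_1$. Use \eqref{eq:En} and
Lemma~\ref{le:rigid}(i).

(ii): Since $2\Gamma^X_d=T_d+B_d$,
\[
2\norm{(\Id-S^m)(\Gamma^X_d-\Gamma^X_0)}_1
\le m\norm{DT_d}_1+m\norm{DT_0}_1+2\norm{B_d-B_0}_1 .
\]
The mean of the right side over $\abs d\le N$ is at most
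$C(N\Theta+\sum_{\abs n\le2N}E_n)$. By \eqref{eq:En} and Lemma~\ref{le:rigid}(ii), this
is at most $CN^2\lambda\Theta$. For $Y$, use $2\Gamma^Y_d=T_d-B_d$.
\end{proof}

\subsection{Refinement of Cauchy--Schwarz Inequality}

The Cauchy--Schwarz inequality gives $\TV(X)\le2\norm X\norm{DX}$. We replace $2$ by
$4/\pi$, the value for a slow sinusoid. The first step concerns arbitrary sequences.

\begin{lemma}\label{le:fourier}
For every $X\in\ell^2$ and all integers $1\le M\le N$,
\[
\norm{DW^X_N}_1\le\frac4\pi\norm X\norm{DX}
+C\Bigl(\frac MN\norm X\norm{DX}+\frac{\norm X^2}M+\norm{DX}^2\Bigr).
\]
\end{lemma}

\begin{proof}
The function $\Psi(t):=\int_0^t(\abs{\cos v}-2/\pi)\,dv$ satisfies $\abs\Psi\le1$ and
$\Psi(t+2\omega)-\Psi(t)\ge2\omega(\abs{\cos t}-2/\pi)-2\omega^2$ for $\omega>0$.
By telescoping, the mean of $\abs{\cos(2n\omega+\phi)}$ over $1\le n\le M$ is at most
$2/\pi+1/(M\omega)+\omega$. Reducing to $0\le\omega\le\pi/2$ by symmetry and
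periodicity, we obtain for all real $\omega,\phi$
\begin{equation}\label{eq:cos}
\frac{2\abs{\sin\omega}}M\sum_{n=1}^M\abs{\cos(2n\omega+\phi)}
\le\frac4\pi\abs{\sin\omega}+\frac2M+\pi\sin^2\omega .
\end{equation}
For a finitely supported sequence $\xi$, put $\Omega^\xi:=\sum_d\Gamma^\xi_d$. Then
$\Omega^\xi(k)=\frac1{2\pi}\int_{-\pi}^\pi[\hat\xi,\hat\xi]e^{2ik\omega}\,d\omega$, where
$[\cdot,\cdot]$ is the complex bilinear extension of the inner product. As $\Omega^\xi$
is real, there is a phase $\phi(\omega)$ such that
\[
(D\Omega^\xi)(k)=\frac1{2\pi}\int_{-\pi}^\pi
2\abs{\sin\omega}\,\bigl|[\hat\xi,\hat\xi]\bigr|\cos(2k\omega+\phi(\omega))\,d\omega .
\]
We have $\abs{[\hat\xi,\hat\xi]}\le\abs{\hat\xi}^2$ and
$\abs{\sin\omega}\le\abs{1-e^{-i\omega}}$. Hence \eqref{eq:cos} gives, for every
$c\in\mathbf Z$,
\begin{equation}\label{eq:local}
\frac1M\sum_{n=1}^M\abs{(D\Omega^\xi)(c+n)}
\le\frac4\pi\norm\xi\norm{D\xi}+\frac2M\norm\xi^2+\pi\norm{D\xi}^2 .
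\end{equation}

Let $\chi$ equal $1$ on $[-N,N]$, vanish outside $(-N-M,N+M)$, and be affine in between.
Put $\xi^c_k:=\chi(k-c)X_k$. Since $\norm\chi^2\le2(N+M)$ and $\norm{D\chi}^2=2/M$,
\begin{equation}\label{eq:windows}
\sum_c\norm{\xi^c}^2\le2(N+M)\norm X^2,\qquad
\sum_c\norm{D\xi^c}^2\le2(N+M)\Bigl(\norm{DX}+\frac{\norm X}M\Bigr)^2 .
\end{equation}
With $\chi_n(d):=\chi(n+d)\chi(n-d)$ we have
\[
(D\Omega^{\xi^c})(c+n)=\sum_d\chi_n(d)\,(D\Gamma^X_d)(c+n)
+\sum_d\bigl(\chi_n(d)-\chi_{n-1}(d)\bigr)\Gamma^X_d(c+n-1).
\]
For $1\le n\le M$, $\norm{\chi_n-\mathbf 1_{[-N,N]}}_1\le4M$ and
$\norm{\chi_n-\chi_{n-1}}_1\le4$. Also $\norm{\Gamma^X_d}_1\le\norm X^2$ and
$\norm{D\Gamma^X_d}_1\le2\norm X\norm{DX}$. Therefore
\[
(2N+1)\norm{DW^X_N}_1\le\sum_c\abs{(D\Omega^{\xi^c})(c+n)}+8M\norm X\norm{DX}+4\norm X^2 .
\]
Average over $n$, apply \eqref{eq:local} to each $\xi^c$, and sum over $c$ using the
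Cauchy--Schwarz inequality and \eqref{eq:windows}. Division by $2N+1$ completes the proof.
\end{proof}

\begin{proposition}\label{pr:TV}
Under Assumption~\ref{as:work},
\[
\TV(X)\le\frac4\pi\norm X\norm{DX}+C\lambda^{-5/6}\bigl(\Theta+\lambda^2\norm X^2\bigr),
\]
and the same bound holds for $Y$.
\end{proposition}

\begin{proof}
Let $m=\lceil\lambda^{-5/6}\rceil$, $M=\lceil\lambda^{-7/6}\rceil$, and
$N=\lceil\lambda^{-4/3}\rceil$. From $\Id-S^m=\sum_{j=0}^{m-1}S^jD$ we get
$\norm{mD\Gamma^X_0-(\Id-S^m)\Gamma^X_0}_1\le m^2\norm{D^2\Gamma^X_0}_1$ and
$\norm{(\Id-S^m)W_N^X}_1\le m\norm{DW^X_N}_1$. Hence
\[
\TV(X)\le\norm{DW^X_N}_1+\frac1m\norm{(\Id-S^m)(W^X_N-\Gamma^X_0)}_1
+m\norm{D^2\Gamma^X_0}_1 .
\]
The identity
$(D^2\Gamma^X_0)(k+1)=2\innp{(D^2X)_{k+1},X_k}+\abs{(DX)_{k+1}}^2+\abs{(DX)_k}^2$
and Lemma~\ref{le:rigid}(i) give
$\norm{D^2\Gamma^X_0}_1\le C(\Theta+\lambda^2\norm X^2)$. Bound the other two terms by
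Lemmas~\ref{le:fourier} and~\ref{le:hankel}(ii). Then
\[
\TV(X)-\frac4\pi\norm X\norm{DX}\le
C\Bigl(\frac M{N\lambda}+\frac1{M\lambda^2}+1+\frac{N^2\lambda}m+m\Bigr)
\bigl(\Theta+\lambda^2\norm X^2\bigr),
\]
and each of the five terms in the first parentheses is $O(\lambda^{-5/6})$.
\end{proof}

\section{Linear Convergence of Iteration Points}\label{se:points}

From now on,
\begin{equation}\label{eq:s}
\eta:=C_0\lambda^{1/6}\qquad\text{and}\qquad
s:=\max\bigl\{-(1-3\eta)\eps_0,\ r+2\eta\lambda^2\bigr\}.
\end{equation}
The constant $C_0=C_0(\alpha,\beta,\gamma)\ge1$ is chosen in the next proof, and
$\lambda$ is so small that $\eta\le\frac14$. Then $\abs s\le\lambda^2$, as required in
\eqref{eq:system}.

\begin{proposition}\label{pr:apriori}
If $C_0$ is large enough, then every solution of \eqref{eq:system} with
$a,b,X,Y\in\ell^2$ satisfies
\begin{equation}\label{eq:gain}
\eps_0\norm{(X,Y)}^2\le\Theta\le\frac{\norm{(a,b)}^2}{\lambda^2\eps_0}.
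\end{equation}
\end{proposition}

\begin{proof}
Let $\zeta_i:=\eps_i+s-\eta(\eps_i+\abs s)$ for $i=1,2$, and $\zeta:=\zeta_1+\zeta_2$.
The first entry of the maximum in \eqref{eq:s} gives $\zeta_i>0$. The second gives
$\zeta\ge\delta^2/(\pi^2\theta)+\eta\lambda^2$. Since $1/(\pi^2\theta)\le1-\eta$, it
follows that
\begin{equation}\label{eq:zeta}
\delta^2\le\pi^2\theta(1-\eta)\zeta\le\pi^2\theta(\eps+2\abs s).
\end{equation}
The first inequality in \eqref{eq:gain} is clear. Suppose that the second fails. Then
$\Theta>0$ and Assumption~\ref{as:work} holds. The constants below do not depend on
$\eta\in(0,\frac14]$.

Put $\mathcal D:=\frac12\norm{D(X,Y)}^2$. By Lemma~\ref{le:energy}, both $\norm{DX}^2$
and $\norm{DY}^2$ equal $\mathcal D+O(\lambda\Theta)$. Moreover,
$P+s\norm X^2\ge\zeta_1\norm X^2+\eta(P+\abs s\norm X^2)$, and likewise for $Y$. As
$\theta>\frac12$, the left side of the inequality in Lemma~\ref{le:energy} is at least
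\begin{equation}\label{eq:left}
(1-\eta)\theta\mathcal D+\zeta_1\norm X^2+\zeta_2\norm Y^2+\tfrac\eta4\Theta-C\lambda\Theta .
\end{equation}
Let $w_i:=\zeta_i/\zeta$. By Lemma~\ref{le:hankel}(i), the right side is at most
$\frac\delta2(w_1\TV(X)+w_2\TV(Y))+C\lambda\Theta$. The definition of $\zeta$ and
\eqref{eq:zeta} give $\lambda^2\le C(\zeta+\abs s)$. Hence
$w_i\lambda^2\le C(\eps_i+\abs s)$, and
$\lambda^2(w_1\norm X^2+w_2\norm Y^2)\le C\Theta$. By Proposition~\ref{pr:TV}, the right
side is therefore at most
\[
\frac{2\delta}\pi\bigl(w_1\norm X\norm{DX}+w_2\norm Y\norm{DY}\bigr)+C\lambda^{1/6}\Theta .
\]
By \eqref{eq:zeta},
$\frac{2\delta}\pi\norm X\norm{DX}\le\zeta\norm X^2+(1-\eta)\theta\norm{DX}^2$, and
likewise for $Y$. So the right side is at most
\[
(1-\eta)\theta\mathcal D+\zeta_1\norm X^2+\zeta_2\norm Y^2+C\lambda^{1/6}\Theta .
\]
Comparison with \eqref{eq:left} gives $\eta\le C_1\lambda^{1/6}$, with $C_1$ independent
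of $C_0$. This is a contradiction if $C_0>C_1$.
\end{proof}

\begin{proposition}\label{pr:homotopy}
If $a,b\in\ell^2$, then the solution of \eqref{eq:system} has $X,Y\in\ell^2$.
Consequently it satisfies \eqref{eq:gain}.
\end{proposition}

\begin{proof}
Call $t\in[0,1]$ \emph{good} if the assertion holds with $tA$ in place of $A$.
Proposition~\ref{pr:apriori} applies for every $t$, since $\norm{tA}^2\le\gamma$.

For $t=0$, pairing the first equation with $X_k$ gives
\[
(1+p_k+\eps_1)\abs{X_k}\le e^{-s}(1+p_k)\abs{X_{k-1}}+\abs{a_k}.
\]
For small $\lambda$ we have $-s\le(1-3\eta)\eps_0<\ln(1+\eps_0/(1+\delta))$. Thus this
recursion is a uniform contraction, and $X\in\ell^2$. The same argument applies to $Y$,
so $0$ is good.

Let $t$ be good, and let $(X,Y)$ be the solution for $t'$ with input $(a,b)\in\ell^2$.
Up to any time $n$, it solves the system for $t$ with the input
$(a,b)+(t-t')(A^*\bar Y,-e^{-s}AS\bar X)$, which we cut off after time $n$. By
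\eqref{eq:gain},
\[
\lambda\eps_0\norm{(X,Y)\mathbf 1_{k\le n}}
\le\norm{(a,b)}+C\abs{t-t'}\,\norm{(X,Y)\mathbf 1_{k\le n}} .
\]
Letting $n\to\infty$ shows that $t'$ is good whenever
$\abs{t-t'}\le\lambda\eps_0/(2C)$. After finitely many such steps, $1$ is good.
\end{proof}

We next show that the value $r$ is attained, up to a small error, on the real line.

\begin{proposition}\label{pr:example}
Let $\delta>0$ and $\omega:=\delta/(\pi\theta)$. Take
$\mathcal H_1=\mathcal H_2=\mathbf R$, $g(x)=\mu x^2/2$, $h(y)=\nu y^2/2$, and
$K=\omega/\sqrt{\tau\sigma}$. Let $\varsigma_k=1$ if $x^ky^k\ge0$ and $\varsigma_k=-1$
otherwise, and use
\[
\tau_k=\frac\tau{1+\delta_1\varsigma_k},\qquad\sigma_k=\frac\sigma{1-\delta_2\varsigma_k}.
\]
Then $K\le L$, and every nonzero starting point gives
$\liminf_k\frac1k\ln R_k\ge r-C\lambda^4/\delta$.
\end{proposition}

\begin{proof}
For small $\lambda$ we have $\omega^2\le\gamma$, that is, $K\le L$. Write
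$(x_k,y_k):=(x^k/\sqrt\tau,y^k/\sqrt\sigma)=R_k(\cos\phi_k,\sin\phi_k)$. The method reads
\begin{align*}
(1-\delta_2\varsigma_k+\eps_2)(y_{k+1}-y_k)&=\omega x_k+\alpha\omega(x_k-x_{k-1})-\eps_2y_k,\\
(1+\delta_1\varsigma_k+\eps_1)(x_{k+1}-x_k)&=-\omega y_k-(1+\beta)\omega(y_{k+1}-y_k)-\eps_1x_k .
\end{align*}
If $\abs{x_k-x_{k-1}}\le R_k$, then both increments are $O(\lambda R_k)$, and hence
$\abs{x_{k+1}-x_k}\le R_{k+1}$. By induction this holds for all $k$, and $R_k>0$.
It follows that $x_k-x_{k-1}=-\omega y_k+O(\lambda^2R_k)$ for $k\ge1$. Substituting
this, we find
\begin{align*}
y_{k+1}-y_k&=(1+\delta_2\varsigma_k)\omega x_k-(\eps_2+\alpha\omega^2)y_k+O(\lambda^3R_k),\\
x_{k+1}-x_k&=-(1-\delta_1\varsigma_k)\omega y_k-(\eps_1+(1+\beta)\omega^2)x_k+O(\lambda^3R_k).
\end{align*}
In polar coordinates,
\begin{equation}\label{eq:polar}
\phi_{k+1}-\phi_k=\omega+O(\lambda^2),\qquad
\ln\frac{R_{k+1}}{R_k}=\Upsilon(\phi_k)+O(\lambda^3),
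\end{equation}
where
\[
\Upsilon(\phi):=\delta\omega\abs{\sin\phi\cos\phi}-(\eps_1+(1+\beta)\omega^2)\cos^2\phi
-(\eps_2+\alpha\omega^2)\sin^2\phi+\tfrac12\omega^2 .
\]
The mean of $\Upsilon$ over a period is $\delta\omega/\pi-\theta\omega^2/2-\eps/2=r$.
Hence $\Upsilon-r$ has a bounded primitive $\Psi$. The supremum norm and the Lipschitz
constant of $\Upsilon-r$ are $O(\lambda^2)$, so
\[
\Psi(\phi_{k+1})-\Psi(\phi_k)=\omega\bigl(\Upsilon(\phi_k)-r\bigr)+O(\lambda^4).
\]
Divide by $\omega$, sum over $k$, and use \eqref{eq:polar} and $\delta\le\lambda$.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:problem} and~\ref{as:param} hold. There are
$\lambda_0,C_0,C>0$, depending only on $(\alpha,\beta,\gamma)$, such that the following
statements hold when $\lambda\le\lambda_0$ and $s$ is given by \eqref{eq:s}.
\begin{enumerate}
\item Every sequence generated by \eqref{eq:method} satisfies
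$R_k\le\dfrac{C}{\lambda\eps_0}\,e^{sk}R_0$ for all $k\ge1$.
\item The worst-case exponent satisfies
\[
\max\bigl\{-\eps_0,\ r-C\lambda^{5/2}\bigr\}\le\Lambda\le
\max\bigl\{-(1-C\lambda^{1/6})\eps_0,\ r+C\lambda^{13/6}\bigr\}.
\]
\end{enumerate}
The bound $\Lambda\ge-\eps_0$ holds for every value of $\lambda$.
\end{theorem}

\begin{proof}
(i): Apply Proposition~\ref{pr:homotopy} to the sequences \eqref{eq:embed}, and use
\eqref{eq:initial}.

(ii): The upper bound follows from (i). With $K=0$, constant step sizes, and $g,h$ as in
Proposition~\ref{pr:example}, one variable is multiplied by $1/(1+\eps_0)$ at each step.
So $\Lambda\ge-\eps_0$ for every $\lambda$. If $\delta\ge\lambda^{3/2}$, then
Proposition~\ref{pr:example} gives $\Lambda\ge r-C\lambda^{5/2}$. Otherwise
$r\le\lambda^3-\eps_0$, and the same bound follows from $\Lambda\ge-\eps_0$.
\end{proof}

\begin{corollary}\label{co:threshold}
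Let $\delta_*:=\pi\sqrt{(\alpha+\beta)(\tau\mu+\sigma\nu)}$. There is
$C_2=C_2(\alpha,\beta,\gamma)$ such that, for all small $\eps$ and all
$\delta_1,\delta_2\in[0,1)$, the following statements hold.
\begin{enumerate}
\item If $\delta\le(1-C_2\eps^{1/12})\delta_*$, then $s<0$. Thus the iterates converge
linearly for every problem and all step sizes satisfying \eqref{eq:window}.
\item If $\delta\ge(1+C_2\eps^{1/2})\delta_*$, then the iterates diverge exponentially
for some scalar quadratic problem and some sequence $(\tau_k,\sigma_k)$ that satisfies
\eqref{eq:window} and takes only two values.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $r=\frac\eps2(\delta^2/\delta_*^2-1)$, and $\lambda^2\le C\eps$ whenever
$\delta\le2\delta_*$.

(i): Here $r\le-\frac12C_2\eps^{13/12}$, while $2\eta\lambda^2\le C\eps^{13/12}$.

(ii): Shrinking $\delta_1$ and $\delta_2$, we may assume that
$\delta=(1+C_2\eps^{1/2})\delta_*\le2\delta_*$. Then $r\ge C_2\eps^{3/2}$ and
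$\lambda^4/\delta\le C\eps^{3/2}$. Apply Proposition~\ref{pr:example}.
\end{proof}

For fixed $\gamma$, the product $\eps_1\eps_2=\gamma/\kappa^2$ is fixed. Moving away
from $\eps_1=\eps_2$ decreases $\eps_0$ but increases the tolerance $\delta_*$.
The next result finds the best compromise.

\begin{corollary}\label{co:ratio}
Fix $(\alpha,\beta,\gamma)$. Let $\iota:=\delta^2/(\pi^2\theta)$ and
$\varrho:=\frac12\bigl(\sqrt{\iota^2+4\gamma/\kappa^2}-\iota\bigr)$. As
$(\kappa^{-1},\delta)\to(0,0)$,
\[
\inf\bigl\{\Lambda:\ \tau\sigma L^2=\gamma\bigr\}=-(1+o(1))\varrho .
\]
Here $1/\varrho$ is of order $\kappa+\delta^2\kappa^2$.
\end{corollary}

\begin{proof}
Note that $\varrho(\varrho+\iota)=\gamma/\kappa^2$, which gives the last assertion.
For $c>0$, the choice $\eps_1=\varrho/c$, $\eps_2=c(\varrho+\iota)$ is feasible, and the
corresponding value of $r$ is
\[
r_c=-\tfrac12(c+1/c)\varrho-\tfrac12(c-1)\iota .
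\]
Fix $c>1$. For this choice $\lambda^2=O_c(\varrho+\iota)\to0$, so eventually
$r_c+C\lambda^{13/6}\le-\varrho$. Theorem~\ref{th:main} then gives
$\Lambda\le-(1-o(1))\varrho/c$.

Now fix $c<1$ and consider any feasible $(\tau,\sigma)$. If $\eps_0\le\varrho/c$, then
$\Lambda\ge-\varrho/c$. Otherwise $\varrho/c<\eps_0\le\sqrt\gamma/\kappa$. Since
$t\mapsto t+\gamma/(\kappa^2t)$ decreases on $(0,\sqrt\gamma/\kappa]$, we get
$\eps\le\varrho/c+c(\varrho+\iota)$. Thus $r\ge r_c$ and
$\lambda^2=O_c(\varrho+\iota)$. Eventually, and uniformly in $(\tau,\sigma)$, we have
$\Lambda\ge r_c-C\lambda^{5/2}\ge-\varrho/c$. Let $c\to1$ in both bounds.
\end{proof}

\begin{remark}\label{re:explicit}
For $(\alpha,\beta)=(1,0)$ and $\gamma<1$, there is a fully explicit condition of
square-root type, although it is not sharp. In the variables of \eqref{eq:embed} with
$s=0$, let $z_k=(X_k,Y_{k+1})$. Use the metric
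$\abs{(x,y)}_*^2:=\abs x^2+\abs y^2-2\innp{Ax,y}$ of He and Yuan \cite{HY}. For $k\ge2$,
pair the first equation of \eqref{eq:system} at $k$ with $X_k$, and the second at $k+1$
with $Y_{k+1}$. This gives
\begin{multline*}
\tfrac12\bigl(\abs{z_k}_*^2-\abs{z_{k-1}}_*^2+\abs{z_k-z_{k-1}}_*^2\bigr)
+\eps_1\abs{X_k}^2+\eps_2\abs{Y_{k+1}}^2\\
\le\delta_1\abs{(DX)_k}\abs{X_k}+\delta_2\abs{(DY)_{k+1}}\abs{Y_{k+1}} .
\end{multline*}
Since $\abs z_*^2\ge(1-\sqrt\gamma)\abs z^2$, Young's inequality yields linear
convergence whenever $\delta_i^2<2(1-\sqrt\gamma)\eps_i$ for $i=1,2$. No smallness of
$\lambda$ is needed here.
\end{remark}

\section{Linear Convergence of Function Values}\label{se:values}

Let $\xi:=e^{2s}$. As in \cite[Section~4]{OuyangB}, consider the weighted averages
\[
(\hat x_k,\hat y_k):=\Bigl(\sum_{j=0}^k\xi^{-j}\Bigr)^{-1}
\sum_{i=0}^k\xi^{-i}(x^{i+1},y^{i+1}).
\]

\begin{theorem}\label{th:values}
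Under the hypotheses of Theorem~\ref{th:main}, for every $k\in\mathbf N$,
\[
\max\bigl\{\abs{f(x^{k+1},y^{k+1})-f(x^*,y^*)},\ \abs{f(\hat x_k,\hat y_k)-f(x^*,y^*)}\bigr\}
\le\frac{CR_0^2}{\lambda^2\eps_0^2}\,\xi^{k+1}.
\]
\end{theorem}

\begin{proof}
Let $\mathcal E(x,y):=G(x)+H(y)+\frac12\sqrt\gamma(\abs x^2+\abs y^2)$. This function is
convex and nonnegative. By Lemma~\ref{le:basic}(i), it dominates $\abs{f-f(x^*,y^*)}$ in
the rescaled variables. With $X,Y$ as in \eqref{eq:embed}, Lemma~\ref{le:basic}(ii),
\eqref{eq:gain} and \eqref{eq:initial} give
\[
\sum_{i\ge1}\xi^{-i}\mathcal E(e^{si}X_i,e^{si}Y_i)
\le P+Q+\tfrac12\sqrt\gamma\norm{(X,Y)}^2\le\frac{CR_0^2}{\lambda^2\eps_0^2}.
\]
The term $i=k+1$ gives the first bound. Jensen's inequality and
$\sum_{j=0}^k\xi^{-j}\ge\xi^{-k}$ give the second.
\end{proof}

\begin{corollary}\label{co:values}
In case {\rm(i)} of Corollary~\ref{co:threshold}, both $f(x^k,y^k)$ and
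$f(\hat x_k,\hat y_k)$ converge linearly to $f(x^*,y^*)$ with rate $e^{2s}<1$.
In case {\rm(ii)}, the sequence $f(x^k,y^k)$ can be unbounded.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{th:values}. In the example used for
Corollary~\ref{co:threshold}(ii), $R_k\to\infty$, the frequency $\omega$ is of order
$\sqrt\eps$, and $\lambda^2=O(\eps)$. By \eqref{eq:polar}, the angle $\phi_k$ increases
to infinity in small steps, so $\sin2\phi_k\ge\frac12$ infinitely often. For these $k$,
$f(x^k,y^k)\ge(\omega/4-\eps/2)R_k^2$, and the right side tends to infinity.
\end{proof}

\end{document}
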